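# Transformation of the Generalized Traveling-Salesman Problem with n Cities and n Intersecting Clusters into a Standard Problem with O(n^{4/3}) Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** An instance of the generalized traveling-salesman problem (GTSP) has $n$ cities and $m$ clusters, which may intersect. Earlier transformations into the standard traveling-salesman problem (TSP) copy each city once for every cluster containing it, and produce $\Theta(nm)$ nodes in the worst case. We give a deterministic polynomial-time transformation into one asymmetric TSP instance with $O(n+(nm)^{2/3}+mn^{1/3})$ nodes, whose arc costs may be negative. The two optimal values are equal, and every tour yields a GTSP solution that costs no more. For $m=n$, the size drops from order $n^2$ to order $n^{4/3}$. For $3\le m\le n$, our bound is optimal up to a factor $O(\log^2 n)$ among local transformations. These are the transformations that use a fixed node set and let each arc cost depend either on the distances alone or on one city–cluster membership alone.

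**Keywords:** Generalized traveling-salesman problem, intersecting clusters, lower bound, matching, standard traveling-salesman problem, transformation.

## 1. Introduction

The *Standard Traveling-Salesman Problem* (TSP) asks for a cheapest cycle through all nodes of a directed graph. The *Generalized Traveling-Salesman Problem* (GTSP) specifies $m$ clusters $C_1,\dots,C_m$ among $n$ cities, and asks for a cheapest cycle that meets them all.

Clusters intersect whenever one stop can serve several customers. A mobile clinic must stop within reach of every village, and one site may be within reach of many. An inspection robot must see every part of a structure, and one viewpoint may show a large share of the parts. In such problems the number of memberships, $N=\sum_i|C_i|$, can be of order $nm$.

The usual way to remove intersections is to replace each city by one replica for each of its clusters. Lien, Ma, and Wah [1] did this for distances satisfying the triangular inequality, and obtained a TSP instance with $3N+m+2$ nodes. They proved that every tour of it gives a GTSP solution that costs no more, and that optimal tours give optimal solutions. The transformation of Noon and Bean [2] needs only one node per replica. Later transformations [3, 4, 5] start from disjoint clusters, so they too need at least $N$ nodes after replication. To our knowledge, $N$ has remained the best bound for arbitrary clusters.

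In this paper we avoid replication. Theorem 7 gives the guarantees of [1], without assuming the triangular inequality, with

$$O\big(n+(nm)^{2/3}+mn^{1/3}\big)$$

nodes. A variant has $O(n)+(m(n+m)N)^{1/3}\log^{O(1)}(n+m)$ nodes. Thus, when $m=n$ and a city lies in $s$ clusters on average, the size grows as $ns^{1/3}$, up to logarithmic factors, instead of $ns$. Unlike [1], we give some arcs negative costs even when all distances are positive.

Theorem 13 shows that, for $3\le m\le n$, every *local* transformation needs $\Omega(n+(nm)^{2/3}/\log^2 n)$ nodes. This class is defined in Section 4. It contains our first transformation and a padded form of the one in [1]. The bound uses no complexity assumption.

The saving comes from storing memberships in arcs instead of nodes. A city that serves few clusters reaches them through a few private nodes. Only a few cities can serve many clusters. Their memberships are read from a shared square table, which has one node per row and per column. Square arrangements have been used to save space in compositions for Hamiltonian cycles [6] and in quantum table lookup [7]. Our contribution is a layout in which all the required entries can be read by one order-preserving matching.

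## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are to base 2.

A GTSP instance $G$ has a depot $0$, cities $[n]$, and a distance $d(x,y)$ for each ordered pair of distinct nodes. It also has nonempty clusters $C_1,\dots,C_m$ whose union is $[n]$. Distances are rational when running times are discussed. A *g-tour* is a simple directed cycle through the depot that meets every cluster. If the clusters are disjoint, a g-tour is *nonredundant* when it contains exactly one node of each. A *tour* is a Hamiltonian cycle. As in [1], the graphs that we construct need not be complete; an absent arc has cost $\infty$.

We use the following part of [1].

**The G-S transformation** [1, Lemmas 7 and 8]. *Given a directed graph $G'$ with a depot and disjoint clusters, one can construct in polynomial time a directed graph $G''$ with at most four times as many nodes, whose tours correspond one-to-one, with equal costs, to the nonredundant g-tours of $G'$. Each arc of $G'$ not inside a cluster becomes one arc of $G''$ of the same cost. All other arcs of $G''$ have cost zero.*

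The correspondence is explicit. It is stated in [1] for complete graphs, but its proof does not use the triangular inequality, and it survives the deletion of an arc together with its image.

Circuits have two-input AND gates and NOT gates. A circuit *guesses* a value by reading it from auxiliary inputs. We use three standard polynomial-time constructions.

- The ones in a string of $s$ bits can be counted with $O(s)$ gates.
- A list of $m$ records can be sorted by a network of $O(m\log^2m)$ comparators [8].
- There is a *superconcentrator* with $s$ inputs, $s$ outputs, and $O(s)$ edges [9]. This is an acyclic graph in which any $t$ inputs can be joined to any $t$ outputs by $t$ disjoint paths.

A set of cells $(u,v)$ of a square array is a *chain* if it can be ordered so that both coordinates strictly increase.

## 3. The transformations

We pass through an intermediate object, called a *matching system*. It has two parts.

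(i) A bipartite graph between *senders* and *receivers*, with integer weights on its edges.

(ii) A circuit with an input $z_x$ for each city $x$, an input $y_v$ for each sender or receiver $v$, and auxiliary inputs. One output says whether the circuit accepts. Each other output has a fixed integer value, and the sum of the values of those equal to 1 is the *rebate*.

The *size* of the system is the number of inputs, gates, and outputs of the circuit. The edges of the bipartite graph are not counted.

A city $x$ is *selected* if $z_x=1$, and a node $v$ is *active* if $y_v=1$. A *solution* is an accepted input together with a perfect matching of the active nodes. Its *penalty* is the weight of the matching minus the rebate. The system *represents* the clusters if

(P1) no solution has negative penalty, and

(P2) the sets of cities selected by solutions of penalty zero are exactly the sets that meet every cluster.

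The *I-M transformation* (Intersecting clusters to Matching system) builds a small system that represents the clusters. The *M-S transformation* (Matching system to Standard TSP) turns it into a TSP instance of proportional size.

### 3.1. The I-M transformation

Lemma 1 lets a circuit inspect many positions of a string at nearly the cost of inspecting one. Holmgren and Rothblum [10] obtain such circuits without guessing. We include a short proof of the easier version that we need.

**Lemma 1.** *One can construct in polynomial time a circuit of size $O(s)+m\log^{O(1)}(s+m)$ with the following property. Given a string of $s$ bits and a list of at most $m$ positions, it accepts for some guess if and only if all the listed bits are 1.*

*Proof.* Cut the string into words of $\lceil\log(s+m)\rceil$ bits, pad it to at least $m$ words, and tag each word with its number. Feed the tagged words into a superconcentrator in which every vertex is reachable from an input. Let each vertex other than an input copy the tagged word of a guessed predecessor. This takes $O(s+m\log(s+m))$ gates. The first $m$ outputs always hold correctly tagged words, and a suitable guess brings any $m$ prescribed words there.

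Sort these words together with the listed positions by word number, placing words first in case of ties. In one pass, give each position the last word before it. Check that this word exists, has the right tag, and has a 1 in the right place. ∎

Lemma 2 constructs the shared table. In a pair $(x,c)\in[n]\times[\Delta]$, we call $x$ the *owner* and $c$ the *item*.

**Lemma 2.** *Let $n\ge m\ge\Delta\ge1$. Let $D$ be the least number among $1,2,4,\dots$ with $D\ge(m\Delta/n)^{1/3}$. One can construct in polynomial time a $K\times K$ array, with $K=O((n^2m\Delta)^{1/3})$, in which some cells carry one label from $[n]\times[\Delta]$, such that:*

*(a) For every set $S$ of at most $m$ pairs, some chain carries distinct labels from $S$ and omits fewer than $D$ pairs of $S$ for each owner.*

*(b) A circuit of size $\log^{O(1)}(2n)$, also constructible in polynomial time, decides whether a given cell carries a given label.*

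*Proof.* Let $q$ be the least power of two with $q\ge\max(2,\sqrt\Delta)$. Then $D\le q$ and $qD=O(m^{5/6})$. Put $p=q^2/D=O(\Delta/D)$.

We first hash the items, in the manner of [11]. Identify them with distinct pairs $(c_1,c_2)\in\mathbb F_q^2$, and write field elements as bit strings in a basis over $\mathbb F_2$. For a nonzero *seed* $s\in\mathbb F_q$, the *bucket* of $c$ is the number formed by the first $\log D$ bits of $c_1s+c_2s^2$. The other bits, together with $c_2$, form its *index*, a number less than $p$. The seed, bucket, and index determine the item.

*Claim 1.* For a uniformly random seed, any $D$ distinct items occupy at least $D/3$ buckets in expectation.

Two items share a bucket only if a certain nonconstant polynomial in $s$, of degree at most 2, takes one of $q/D$ values. This happens for at most $2q/D$ field elements, one of which is 0. Its probability is therefore at most $2/D$. Hence the number $Y$ of ordered pairs of items sharing a bucket, equal items included, has mean at most $3D$. By the Cauchy–Schwarz inequality, at least $D^2/Y$ buckets are occupied. The claim follows by convexity.

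The array consists of square *banks* placed along its diagonal. There is a bank for each $\ell\ge0$ for which $R_\ell=\lfloor(5/6)^\ell m/D\rfloor$ is positive. For this bank put

$$\tau=(R_\ell+q)D,\qquad w=\lceil n/\tau\rceil,\qquad b=\lceil\sqrt{wp}\,\rceil .$$

The bank has side $2b\tau$, with rows and columns numbered from 0. It has *registers* $\rho=0,\dots,R_\ell+q-1$. Register $\rho$ uses the seed whose binary representation is $1+(\rho\bmod(q-1))$.

For each register $\rho$ and each pair $(x,c)$, define $t,\lambda,x',r,r'$ by

$$t=\rho D+\mathrm{bucket}(c),\qquad x-1=\lambda w+x',\qquad x'p+\mathrm{index}(c)=br+r',$$

where $0\le x'<w$ and $0\le r,r'<b$. Note that $t,\lambda<\tau$. Give the label $(x,c)$ to the cell

$$\big(bt+r,\; b(t+\lambda)+r'\big).\tag{1}$$

The cell determines $t,\lambda,r,r'$, and these determine $\rho$, $x$, and $c$. So no cell receives two labels. To test a label, a circuit finds the bank among the $O(\log 2m)$ banks, obtains $\rho$ from the row, and evaluates (1). This proves (b).

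*Claim 2.* $K=O((n^2m\Delta)^{1/3})$.

Since $\tau=O(m)=O(n)$, we have $w=O(n/\tau)$. A bank therefore has side $O(\sqrt{np\tau})$. Summing over the banks,

$$K=O\Big(\sqrt{np}\,\big(\sqrt m+\sqrt{qD}\,\log 2m\big)\Big)=O\big(\sqrt{nm\Delta/D}\big).$$

The claim follows from $D\ge(m\Delta/n)^{1/3}$.

*Claim 3.* Property (a) holds.

We serve the pairs of $S$ one bank at a time. Call an owner *heavy* if it has at least $D$ unserved pairs. Let $U_\ell$ be the number of unserved pairs with heavy owners just before bank $\ell$. We maintain $U_\ell\le(5/6)^\ell m$.

From the unserved pairs of each heavy owner, form as many disjoint batches of $D$ pairs as possible. The number $R$ of batches satisfies $U_\ell/(2D)\le R\le R_\ell$. Sort the batches by owner and assign them to the registers $o,\dots,o+R-1$, where $o$ is uniform in $\{0,\dots,q-2\}$. Each batch receives a uniform seed. By Claim 1, for some $o$ the batches occupy at least $RD/3\ge U_\ell/6$ buckets in total. Serve one pair from each occupied bucket of each register, using its cell (1).

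The served pairs have distinct values of $t$. Because the batches were sorted, $\lambda$ does not decrease as $t$ increases. Thus $t$ and $t+\lambda$ both strictly increase, and the cells form a chain. Moreover, $U_{\ell+1}\le5U_\ell/6$.

After the last bank, fewer than $D$ pairs have heavy owners, so no owner is heavy. Since the banks lie along the diagonal, the union of their chains is a chain. ∎

Lemma 3, a form of the classical rearrangement inequality, shows that weights can force a matching to follow a chain.

**Lemma 3.** *Give every cell $(u,v)$ the weight $(u-v)^2$. A chain is the unique lightest perfect matching between its rows and its columns.*

*Proof.* Any other matching contains cells $(u,v')$ and $(u',v)$ with $u<u'$ and $v<v'$. Replacing them by $(u,v)$ and $(u',v')$ saves $2(u'-u)(v'-v)>0$. ∎

Lemma 4 combines the table with the private nodes of the cities.

**Lemma 4.** *A matching system of size $O(n+(nm)^{2/3}+mn^{1/3})$ that represents the clusters can be constructed in polynomial time.*

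*Proof.* There are two cases.

*Case 1.* $m\le n$.

Apply Lemma 2 with $\Delta=m$, with cities as owners and cluster numbers as items. The senders are the rows of the array and $D$ *slots* for each city. The receivers are the columns of the array and one *port* for each cluster. For each membership $x\in C_i$, create

- an edge of weight 0 from each slot of $x$ to port $i$, and
- an edge $(u,v)$ of weight $(u-v)^2$ for each cell $(u,v)$ labeled $(x,i)$.

Let $I$ be the set of clusters whose ports are inactive. For each $i\in I$, the circuit guesses a city $x_i$ and a cell $(u_i,v_i)$. It checks the following conditions.

(i) Only slots of selected cities are active.

(ii) For each $i\in I$, the city $x_i$ is selected and the cell $(u_i,v_i)$ carries the label $(x_i,i)$.

(iii) These cells are distinct and form a chain.

(iv) The active rows are exactly the $u_i$, and the active columns are exactly the $v_i$.

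The rebate is $\sum_{i\in I}(u_i-v_i)^2$, computed in binary.

Condition (i) takes $O(nD)=O(n+(nm)^{2/3})$ gates. Condition (ii) uses Lemmas 1 and 2(b), and (iii) is checked by sorting. For (iv), Lemma 1 checks that the listed rows and columns are active, and counting checks that exactly $|I|$ of each are active. Since $m\log^{O(1)}(2n)=O(mn^{1/3})=O((nm)^{2/3})$, the size is $O(n+(nm)^{2/3})$.

In any solution, the active rows are matched to the active columns. By Lemma 3, the penalty is nonnegative, which is (P1). If the penalty is zero, each $(u_i,v_i)$ belongs to the matching and is therefore an edge. So $C_i$ contains the selected city $x_i$ for each $i\in I$. Every other cluster has its port matched to a slot of a selected city that it contains.

Conversely, let $Z$ meet every cluster. Choose $x_i\in Z\cap C_i$ for each $i$, and apply Lemma 2(a) to the pairs $(x_i,i)$. Let $I$ consist of the clusters served by the chain. Each city is left with fewer than $D$ clusters, whose ports we match to distinct slots of that city. Selecting $Z$ and activating exactly the matched nodes gives a solution of penalty zero. This proves (P2).

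*Case 2.* $m>n$.

Divide the clusters into $\lceil m/n\rceil$ groups of at most $n$, and apply Case 1 to each group. (Case 1 did not use that the clusters cover the cities.) Let the systems share the inputs $z_x$, and accept when all of them accept. The penalties add, so (P1) and (P2) hold. The size is $O(\lceil m/n\rceil n^{4/3})=O(mn^{1/3})$. ∎

Lemma 5 adapts the construction to instances with few memberships.

**Lemma 5.** *A matching system of size $O(n)+(m(n+m)N)^{1/3}\log^{O(1)}(n+m)$ that represents the clusters can be constructed in polynomial time.*

*Proof.* Let $\Delta=\lceil N/(n+m)\rceil$. Since $\max(n,m)\le N\le nm$, we have $\Delta\le m$ and $\Delta=O(N/(n+m))$. For each city, list the clusters containing it, and cut the list into as few *pieces* of at most $\Delta$ entries as possible. There are at most $n+N/\Delta\le2(n+m)$ pieces. Add empty pieces until there are $n'=2(n+m)$. A piece counts as selected when its city is selected.

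Apply Lemma 2 with parameters $n',m,\Delta$. The owners are the pieces, and the items are positions within a piece. Give each piece $D$ slots, joined to the ports of the clusters that it lists.

Write cluster numbers with $B=\lceil\log(m+1)\rceil$ bits. Make a copy of the rows and columns for each $(\kappa,\varepsilon)\in[B]\times\{0,1\}$. In this copy, a cell labeled $(x,c)$ is an edge if entry $c$ of piece $x$ exists and has $\varepsilon$ as its bit $\kappa$. The weights are as before.

For each $i\in I$, the circuit guesses a label $(x_i,c_i)$ and a cell. It checks (i)–(iii) of Lemma 4 for these pieces and labels. In copy $(\kappa,\varepsilon)$, it checks (iv) and grants the rebate for those $i\in I$ whose bit $\kappa$ is $\varepsilon$.

A subset of a chain is a chain, so Lemma 3 applies in each copy and gives (P1). At penalty zero, entry $c_i$ of the selected piece $x_i$ agrees with $i$ in every bit, and so equals $i$. The rest of (P2) follows as in Lemma 4, with each membership replaced by its piece and position.

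The size is $O(n'D+BK)+m\log^{O(1)}(n+m)$. Put $Q=(m(n+m)N)^{1/3}$. Then $m\le Q$, $K=O(Q)$, and $n'D=O(n+Q)$, which gives the bound. ∎

### 3.2. The M-S transformation

Given $G$ and a matching system, we build a graph $G'$ with disjoint clusters. Let $d^*>0$ be an upper bound on all $|d(x,y)|$, and put $\Lambda=2(n+1)d^*$.

We first express the circuit by *constraints*. A constraint is a list of literals of which exactly one must be true. Each input is a variable, and a NOT gate negates a literal. An AND gate with input literals $a,b$ gets four new variables and the constraints

$$(a,s_{00},s_{01}),\quad(\bar a,s_{10},s_{11}),\quad(b,s_{00},s_{10}),\quad(\bar b,s_{01},s_{11}).$$

These hold exactly when $s_{ab}$ is the only true variable among the four, so $s_{11}$ is the output of the gate. Add a constraint consisting of the accepting output alone, and a constraint $(s,\bar s)$ for every variable $s$.

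Let the variables be numbered $1,\dots,r$. The graph $G'$ is defined as follows; part (i) resembles the textbook reduction from satisfiability to Hamiltonian cycles. Unspecified costs are zero.

(i) There are *hubs* $v_0,\dots,v_{r+1}$. The hub $v_0$ is the depot, and each other hub is a cluster by itself. For $t\in[r]$, two directed paths lead from $v_{t-1}$ to $v_t$, one for each literal of variable $t$. The path of a literal has one inner node for each occurrence of that literal in a constraint. The nodes belonging to one constraint form a cluster.

(ii) Each city, sender, and receiver is a node. It forms a two-node cluster with one additional inner node, placed on the path of the negation of its input $z_x$ or $y_v$.

(iii) For all distinct cities $x,y$, there is an arc $x\to y$ of cost $d(x,y)$. For each city $x$, there are arcs $v_r\to x$ and $x\to v_{r+1}$, of costs $d(0,x)$ and $d(x,0)$.

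(iv) Each edge of the system becomes an arc from its sender to its receiver, costing $\Lambda$ times its weight. The hub $v_{r+1}$ and every receiver have arcs to every sender and to $v_0$.

(v) For each rebate output, $\Lambda$ times its value is subtracted from the cost of the first arc on the path of its literal.

The number of nodes of $G'$ is linear in the size of the system. Lemma 6 describes its nonredundant g-tours.

**Lemma 6.** *Consider pairs consisting of a solution of the system and a cycle $T$ of $G$ through the depot whose cities are exactly the selected ones. Every nonredundant g-tour of $G'$ determines such a pair, and every such pair arises in this way. The g-tour costs as much as $T$, plus $\Lambda$ times the penalty.*

*Proof.* From $v_0$ to $v_r$, a g-tour follows one path for each variable, and so defines a truth assignment. It meets each constraint cluster exactly once if and only if the assignment is an accepting computation. It meets each cluster in (ii) exactly once if and only if it visits precisely the selected cities and the active nodes.

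From $v_r$ to $v_{r+1}$ it runs through the selected cities, which defines $T$. From $v_{r+1}$ to $v_0$ it alternates between senders and receivers, which defines a perfect matching of the active nodes.

Conversely, the arcs in (iii) allow any order of the selected cities, and those in (iv) allow the edges of any matching to be traversed in succession. The cost follows from (iii)–(v). ∎

Theorem 7 is our main result.

**Theorem 7.** *Let $G$ be a GTSP instance with $n$ cities, $m$ possibly intersecting clusters, and arbitrary rational distances. In deterministic polynomial time one can construct an asymmetric TSP instance $G''$, with possibly negative costs, that has $O(n+(nm)^{2/3}+mn^{1/3})$ nodes and the following properties.*

*(a) Every tour of $G''$ can be converted in polynomial time into a g-tour of $G$ that costs no more.*

*(b) The optimal values of $G$ and $G''$ are equal, and optimal tours are converted into optimal g-tours.*

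*The same holds with $O(n)+(m(n+m)N)^{1/3}\log^{O(1)}(n+m)$ nodes.*

*Proof.* Build $G'$ from the system of Lemma 4 or Lemma 5, and apply the G-S transformation. By Lemma 6, a tour of $G''$ gives a solution and a cycle $T$.

If the penalty is zero, then $T$ is a g-tour by (P2), and it has the cost of the tour. Otherwise the penalty is at least 1 by (P1), so the tour costs at least $\Lambda-(n+1)d^*=(n+1)d^*$. We then return the g-tour $0\to1\to\cdots\to n\to0$, which costs no more. This proves (a).

By (P2) and Lemma 6, every g-tour of $G$ gives a tour of $G''$ of equal cost. Together with (a), this proves (b). ∎

If a complete graph with positive costs and the triangular inequality is wanted, give the absent arcs a large cost and then add a large constant to every arc. This shifts the optimal value by a known amount. As with the large constants in [2], approximation ratios are not preserved by the shift.

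## 4. A lower bound

A *local transformation* for given $n$ and $m$ has a fixed set of $k$ nodes. Each arc is of one of two kinds, fixed in advance, and has its cost in $\mathbb R\cup\{\infty\}$.

- The cost of a *plain arc* is an arbitrary function of the distances.
- A *test arc* has a label $(x,i)$, and its cost depends only on whether $x\in C_i$. We call $x$ the *city* of the arc. Any number of arcs may share a label.

We require that the optimal tour cost equal the optimal g-tour cost plus a fixed constant, for all instances whose distances lie in $[0,1]$ and satisfy the triangular inequality. No bound on running time is imposed.

The transformation obtained from Lemma 4, with $d^*=1$, is local. So is the following padded form of [1]. Create all $nm$ replicas and apply the G-S transformation. When $x\notin C_i$, forbid the arc from $e_i$ to the $b$-node of replica $u_{x,i}$, in the notation of [1].

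Throughout this section, fix a local transformation with $3\le m\le n$.

### 4.1. Two counting lemmas

Lemma 8 accounts for the distances.

**Lemma 8.** $k^2\ge n(n-1)/2$.

*Proof.* Let all distances to and from the depot be 1. Let the others be symmetric and arbitrary in $[1/2,1]$. For cities $x<y$, take $C_1=\{x\}$ and $C_2=\{y\}$, and let every other cluster be $[n]$. The optimal value is $2+d(x,y)$.

For each fixed choice of an optimal tour for every pair $x<y$, the vector $(d(x,y))_{x<y}$ is an affine function of the costs of the plain arcs on these tours. So finitely many affine spaces of dimension at most $k^2$ cover a cube of dimension $n(n-1)/2$. ∎

Number the arcs, and give the arc numbered $t$ the secondary weight $2^t$. The *canonical tour* of an instance is its optimal tour of least secondary weight.

Lemma 9 limits how many parts of canonical tours can have the same endpoints. It rests on the rank method of [12]. Ajaykrishnan, Lokshtanov, Saurabh, and Xue [13, Lemma 3.5] use the same argument for a single instance.

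**Lemma 9.** *Let $M_1,\dots,M_r$ be distinct sets of $j$ arcs, all with tail set $A$ and head set $B$. Suppose that $M_s$ lies in the canonical tour $T_s$ of an instance $G_s$, and that each arc of $\bigcup_sM_s$ has the same cost in all of $G_1,\dots,G_r$. Then $r\le4^j$.*

*Proof.* Order the sets by cost, and then by secondary weight. View each as a bijection $A\to B$. The paths of $T_s\setminus M_s$, some possibly of length zero, define a bijection $\sigma_s:B\to A$.

The permutation $\sigma_sM_s$ is a single cycle. For $t<s$, the permutation $\sigma_sM_t$ is not, since otherwise replacing $M_s$ by $M_t$ would improve $T_s$. So the matrix that records whether $\sigma_sM_t$ is a single cycle is triangular, and has rank $r$ over $\mathbb F_2$.

Fix $a\in A$. If $\sigma_sM_t$ has $c$ cycles, exactly $2^{c-1}$ pairs $(A',B')$ satisfy $a\in A'\subseteq A$, $M_t(A')=B'$, and $\sigma_s(B')=A'$. Modulo 2, the matrix is therefore a sum of at most $4^j$ matrices of rank at most 1. ∎

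### 4.2. A random instance

In Lemmas 10–12, assume that $n$ is large, $m^2\ge64n$, and $k\le n^2$. Put

$$h=\lfloor(nm)^{1/3}\rfloor,\qquad g=\lfloor m/h\rfloor,\qquad L=\lceil4\log n\rceil,\qquad j=\lfloor h/(2L^2)\rfloor .$$

Then $h\le m/4$, $g\ge4$, and $j\ge h/(4L^2)\ge2$.

Choose distinct cities $x_1,\dots,x_h$ uniformly at random, and let $Z$ be their set. Independently, choose disjoint sets $J_1,\dots,J_h\subseteq[m]$ of size $g$ uniformly at random. City $x_t$ belongs to the clusters numbered in $J_t$ and to those numbered outside $J_1\cup\dots\cup J_h$. Every city outside $Z$ belongs to all clusters. Distances are 0 within $Z\cup\{0\}$ and 1 otherwise.

The optimal value is 0. For $i\in J_t$, removing $x_t$ from $C_i$ gives a valid instance with a positive optimal value. The canonical tour must therefore contain a test arc labeled $(x_t,i)$; otherwise its cost would be unchanged by the removal.

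Choose $i_t$ uniformly from $J_t$, independently for each $t$. Let $e_t$ be the lowest-numbered arc of the canonical tour labeled $(x_t,i_t)$. The law of $(e_1,\dots,e_h)$ is invariant under permutations, since the instance does not depend on the order of the pairs $(x_t,J_t)$.

Lemma 10 shows that revealing a few of these arcs makes the next ones nearly independent. This use of conditioning is standard; see, for example, [14]. We write $H$ for entropy and $I$ for mutual information.

**Lemma 10.** *There is an $s\le h-j$ such that, with $\Phi=(e_1,\dots,e_s)$ and $f_t=e_{s+t}$ for $t\in[j]$,*

*(a) $I(f_t;f_1,\dots,f_{t-1}\mid\Phi)\le1$ for all $t\in[j]$, and*

*(b) the label of $f_1$ has entropy at least $\log(nm)-3$ given $\Phi$.*

*Proof.* By symmetry, $\eta_t=H(e_{t+1}\mid e_1,\dots,e_t)$ is nonincreasing. It lies in $[0,L]$, since there are at most $n^4$ arcs. Hence $\eta_s-\eta_{s+j}\le1$ for some $s\in\{0,j,\dots,(L-1)j\}$. The quantity in (a) equals $\eta_s-\eta_{s+t-1}$, which proves (a).

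The labels of $e_{s+1},\dots,e_h$ have joint entropy at least $(h-s)\log(nm/4)$. Conditioning on $\Phi$ lowers this by at most $H(\Phi)\le sL\le h/2\le h-s$. Subadditivity and symmetry give (b). ∎

The following quantities depend on $\Phi$. Let $\mu$ be the law of $f_1$ given $\Phi$, and let $\alpha$ and $\beta$ be the laws of its tail and head. For arcs in the support of $\mu$, put

$$\omega(a,b)=\frac{\mu(a,b)}{j\,\alpha(a)\beta(b)},$$

and put $\omega=0$ elsewhere. For node sets $A,B$ and a city $x$, let

$$r_B(a)=1+\sum_{b\in B}\omega(a,b),\qquad W_{A,B}(x)=\sum_{\substack{(a,b)\in A\times B\\ \text{with city }x}}\frac{\omega(a,b)}{r_B(a)} .$$

Note that $\sum_xW_{A,B}(x)\le|A|$.

Write $f_t=(a_t,b_t)$, and let $\xi_t$ be its city. These $j$ arcs have distinct cities, distinct tails, and distinct heads. With $A=\{a_1,\dots,a_j\}$ and $B=\{b_1,\dots,b_j\}$, define

$$X_t=r_B(a_t)\,W_{A,B}(\xi_t)>0 .$$

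We estimate $\mathbb E\log X_1$ from both sides. Lemma 11 derives the lower estimate from Lemma 9.

**Lemma 11.** $\mathbb E\log X_1\ge\log\big(j/(72h)\big)$.

*Proof.* Fix $\Phi$ and two sets $A,B$ of $j$ nodes. Let $\mathcal F$ be the family of values of $\{f_1,\dots,f_j\}$ that are possible given $\Phi$ and have tail set $A$ and head set $B$. For each $M\in\mathcal F$, fix one instance that produces it, and let $Z_M$ be its set $Z$.

Perform a separate experiment, with all choices independent. Declare each city *open* with probability $j/h$. Let each city $x$ with $W_{A,B}(x)>0$ pick one of its arcs $(a,b)\in A\times B$, with probability

$$\nu(a,b)=\frac{\omega(a,b)}{r_B(a)W_{A,B}(x)}.$$

Say that $M$ *survives* if the open cities in $Z_M$ are exactly the $j$ cities of $M$, and each of them picks its arc in $M$. Since $(1-j/h)^{h-j}\ge3^{-j}$, this has probability at least $(j/(3h))^j\prod_{f\in M}\nu(f)$.

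Suppose that $M$ and $M'$ survive, and let $f\in M'$ have label $(x,i)$. If $x\notin Z_M$, then $x$ lies in every cluster of the instance of $M$. If $x\in Z_M$, then $x$ is a city of $M$ because it is open, and $f\in M$ because $x$ picked $f$. In both cases $x\in C_i$ in the instance of $M$. Thus each arc of a survivor has the same cost in the instances of all survivors. By Lemma 9, at most $4^j$ sets survive. Taking expectations,

$$\sum_{M\in\mathcal F}\ \prod_{f\in M}\nu(f)\le(12h/j)^j .$$

Now $\nu(f_t)=\mu(f_t)/(j\,\alpha(a_t)\beta(b_t)X_t)$, so

$$\sum_{M\in\mathcal F}\ \prod_{t=1}^j\frac{\mu(f_t)}{X_t}\le(12h)^j\prod_{a\in A}\alpha(a)\prod_{b\in B}\beta(b).$$

Each of the two products on the right has sum at most $1/j!$ over all sets of $j$ nodes. Each $M$ has $j!$ orderings. Summing over all sequences that are possible given $\Phi$, we obtain

$$\sum_{(f_1,\dots,f_j)}\ \prod_{t=1}^j\frac{\mu(f_t)}{X_t}\le\frac{(12h)^j}{j!}\le(36h/j)^j .$$

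Let $P$ be the law of $(f_1,\dots,f_j)$ given $\Phi$. Apply Jensen's inequality and average over $\Phi$. This gives

$$-\sum_{t=1}^j\mathbb E\log X_t\le j\log(36h/j)+\mathbb E\log\frac{P(f_1,\dots,f_j)}{\prod_t\mu(f_t)} .$$

The last term is the sum of the $j$ mutual informations in Lemma 10(a), and so is at most $j$. All the $X_t$ have the same law, and the lemma follows. ∎

Lemma 12 gives the upper estimate when $k$ is small.

**Lemma 12.** *Let $\delta=\max\{k^2/(jnm),\ k/(ng),\ j/n\}$. If $\delta\le1$, then $\mathbb E\log X_1\le\log\delta+O(1)$.*

*Proof.* Call a random variable $Y\ge0$ *tame* if $\mathbb E\log(1+Y)$ is bounded by an absolute constant. The sum and the product of two tame variables are tame.

For laws $P,Q$ on a finite set, Jensen's inequality gives

$$\mathbb E_P\log(1+Y)\le \mathrm{KL}(P\|Q)+\log(1+\mathbb E_QY),$$

where KL denotes relative entropy. Consequently, $Y$ is tame if its mean is at most 1 under any one of the following laws.

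(T1) The true law.

(T2) The law in which $f_1$ is redrawn from $\mu$, independently of $f_2,\dots,f_j$ given $\Phi$. The relative entropy is at most 1, by Lemma 10(a) and symmetry.

(T3) For $Y$ depending only on $\Phi$ and the label of $f_1$, the law in which that label is uniform on $[n]\times[m]$ and independent of $\Phi$. The relative entropy is at most 3, by Lemma 10(b).

Let $A'=\{a_2,\dots,a_j\}$ and $B'=\{b_2,\dots,b_j\}$. We split the sum $W_{A,B}(\xi_1)$ according to the position of the arc, and show that each part is at most $\delta$ times a tame variable. In the first two cases we use $r_B\ge1$.

*Case 1.* The arc is $f_1$.

Let $\mu_0$ be the probability under $\mu$ of the label of $f_1$. Then

$$\omega(f_1)\le\frac{k^2}{jnm}\cdot(nm\,\mu_0)\cdot\frac1{k\alpha(a_1)}\cdot\frac1{k\beta(b_1)} .$$

The second factor is tame by (T3), and the last two are tame by (T1).

*Case 2.* The arc lies in $\{a_1\}\times B'$ or in $A'\times\{b_1\}$.

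We treat the first set; the second is symmetric. Let $Y$ be the sum of $\omega$ over its arcs with city $\xi_1$. For $\alpha(a)>0$, let $\pi(x\mid a)$ be the probability under $\mu$ of city $x$ given tail $a$. Put $S(x)=\sum_a\pi(x\mid a)$, so that $\sum_xS(x)\le k$. Write

$$Y=\frac{k}{ng}\cdot\frac{Y}{\pi(\xi_1\mid a_1)}\cdot\frac{g\,\pi(\xi_1\mid a_1)}{S(\xi_1)}\cdot\frac{nS(\xi_1)}{k}.$$

Under (T2), given $\Phi$ and $f_1$, each of $b_2,\dots,b_j$ has law $\beta$. So $Y$ has conditional mean $\frac{j-1}{j}\pi(\xi_1\mid a_1)$, and the second factor is tame.

For the third factor, condition on all the $x_t$ and $J_t$ and on $i_1,\dots,i_s$. This fixes $\Phi$, $\xi_1$, and the canonical tour. The arc $f_1$ is then uniform among $g$ arcs of that tour, and these have distinct tails. Hence the factor has mean at most 1, and is tame by (T1).

The last factor is tame by (T3).

*Case 3.* The arc lies in $A'\times B'$.

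Since $r_B\ge r_{B'}$, these arcs contribute at most $W_{A',B'}(\xi_1)$. Let $\pi(x)$ be the probability under $\mu$ of city $x$. Write

$$W_{A',B'}(\xi_1)=\frac jn\cdot\frac{W_{A',B'}(\xi_1)}{j\,\pi(\xi_1)}\cdot n\pi(\xi_1).$$

The second factor is tame by (T2), because $\sum_xW_{A',B'}(x)\le j$. The third is tame by (T3).

Thus $W_{A,B}(\xi_1)/\delta$ is tame. Finally,

$$r_B(a_1)=1+\omega(f_1)+\sum_{b\in B'}\omega(a_1,b).$$

The middle term is tame by Case 1, since $\delta\le1$. The sum has mean $(j-1)/j$ under (T2). So $r_B(a_1)$ is tame, and therefore so is $X_1/\delta$. ∎

Theorem 13 compares the two estimates.

**Theorem 13.** *For $3\le m\le n$, every local transformation has $\Omega\big(n+(nm)^{2/3}/\log^2n\big)$ nodes, and some local transformation has $O(n+(nm)^{2/3})$ nodes.*

*Proof.* The upper bound is the first construction of Theorem 7, since $mn^{1/3}\le(nm)^{2/3}$ for $m\le n$.

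Lemma 8 gives $k=\Omega(n)$. This suffices if $n$ is bounded or $m^2<64n$. There is also nothing to prove if $k>n^2$. In the remaining case, either $\delta>1$, or Lemmas 11 and 12 both apply. Either way, $\delta\ge cj/h$ for an absolute constant $c>0$.

Since $h/n\le n^{-1/3}$, we have $j/n<cj/h$ for large $n$. Therefore

$$k^2\ge c\,nmh\,(j/h)^2\qquad\text{or}\qquad k\ge c\,ng\,(j/h).$$

Both $\sqrt{nmh}$ and $ng$ are of order $(nm)^{2/3}$, and $j/h\ge1/(4L^2)$. Hence $k=\Omega((nm)^{2/3}/\log^2n)$. ∎

## 5. Summary

The I-M and M-S transformations turn a GTSP instance with intersecting clusters into one asymmetric TSP instance with $O(n+(nm)^{2/3}+mn^{1/3})$ nodes. They preserve the optimal value, and every tour yields a g-tour that costs no more. For $m=n$ the exponent falls from $2$ to $4/3$, and no local transformation has a smaller exponent.

The gain is asymptotic; we have not optimized the constants or tested the construction with TSP solvers. The best size remains open for transformations that are not local, and for $m$ much larger than $n$.

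## References

1. Lien, Y.-N., Ma, E., and Wah, B. W.-S., "Transformation of the Generalized Traveling-Salesman Problem into the Standard Traveling-Salesman Problem," Information Sciences, vol. 74, pp. 177-189, 1993.
2. Noon, C. E., and Bean, J. C., "An Efficient Transformation of the Generalized Traveling Salesman Problem," INFOR, vol. 31, pp. 39-44, 1993.
3. Dimitrijević, V., and Šarić, Z., "An Efficient Transformation of the Generalized Traveling Salesman Problem into the Traveling Salesman Problem on Digraphs," Information Sciences, vol. 102, pp. 105-110, 1997.
4. Behzad, A., and Modarres, M., "A New Efficient Transformation of the Generalized Traveling Salesman Problem into Traveling Salesman Problem," Proc. 15th International Conference of Systems Engineering, 2002.
5. Glynn, D., Haythorpe, M., and Moeini, A., "A Construction for Directed In-Out Subgraphs of Optimal Size," arXiv:1702.03075, 2017.
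6. Jansen, B. M. P., and Pieterse, A., "Sparsification Upper and Lower Bounds for Graph Problems and Not-All-Equal SAT," arXiv:1509.07437, 2015.
7. Low, G. H., Kliuchnikov, V., and Schaeffer, L., "Trading T Gates for Dirty Qubits in State Preparation and Unitary Synthesis," Quantum, vol. 8, 1375, 2024.
8. Batcher, K. E., "Sorting Networks and Their Applications," Proc. AFIPS Spring Joint Computer Conference, pp. 307-314, 1968.
9. Gabber, O., and Galil, Z., "Explicit Constructions of Linear-Sized Superconcentrators," J. Computer and System Sciences, vol. 22, pp. 407-420, 1981.
10. Holmgren, J., and Rothblum, R., "Linear-Size Boolean Circuits for Multiselection," Proc. 39th Computational Complexity Conference, LIPIcs vol. 300, pp. 11:1-11:20, 2024.
11. Carter, J. L., and Wegman, M. N., "Universal Classes of Hash Functions," J. Computer and System Sciences, vol. 18, pp. 143-154, 1979.
12. Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J., "Deterministic Single Exponential Time Algorithms for Connectivity Problems Parameterized by Treewidth," Information and Computation, vol. 243, pp. 86-111, 2015.
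13. Ajaykrishnan E S, Lokshtanov, D., Saurabh, S., and Xue, J., "After ETH: Directed Hamiltonicity in Subexponential Time," arXiv:2612.06420, 2026.
14. Raghavendra, P., and Tan, N., "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies," Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms, pp. 373-387, 2012.
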